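\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newenvironment{pf}{\par\smallskip\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Optimal design of power systems against worst-case attacks under an equal load redistribution model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how spare capacity should be placed in a flow network that faces a deliberate attack. The network has $N$ lines with given positive loads, the load of failed lines is shared equally by the remaining lines, and a designer divides a budget of {\em free space} among the lines. Against an adversary who sees the design and removes any $k<N$ lines, we solve the design problem exactly, for all $N$, $k$ and loads. The least budget that prevents a total collapse equals the least budget that prevents {\em every} secondary failure. It has a closed form, and only one design attains it. As a consequence, giving all lines the same free space is optimal to within one attacked line. Equal free space remains nearly optimal when the total attacked load is also capped, provided that $N-k$ is large and the cap is large compared with a single load and exceeds $k$ times the mean load by at least the largest load. Finally, we consider an adversary who sees the loads but not the free spaces. For large systems with comparable loads and attack limits proportional to $N$, we find the threshold budget above which the probability of collapse can be made to vanish. It is attained by a random design with two values of free space, one of them zero, and it can be a constant factor below the cost of equal free space.
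\end{abstract}

\section{Introduction}

When a line of a power grid is lost, the flow it carried does not disappear. Other lines must take it over, some of them may be overloaded, and a few outages can grow into a blackout. The usual protection is to build lines with more capacity than they need in normal operation. Since capacity is expensive, one would like to know how much is needed and where it should go.

We study this question in the {\em equal load redistribution} model, which descends from the democratic fiber bundle \cite{Daniels} and was brought to power systems in \cite{Pahwa,Yagan}. Line $i$ has load $L_i$ and capacity $L_i+S_i$, where $S_i$ is its free space, and the load of failed lines is divided equally among the lines still alive. For {\em random} attacks on a large system, Zhang and Ya\u{g}an \cite{ZhangYagan} showed that a budget is best spent by giving every line the same free space.

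Gulcu, Chatziafratis, Zhang and Ya\u{g}an \cite{Gulcu} turned to {\em targeted} attacks. The goal they set was to find the design that is most robust against a knowledgeable adversary. They studied the attacker's side of this problem and left the designer's side open. Later work \cite{OzelTargeted} treated one fixed attack and a restricted class of designs. To our knowledge, the optimal design against an adversary who responds to it has remained unknown.

The difficulty is that a designer need not stop a cascade from starting. Some lines can be sacrificed so that others are strong enough to end the cascade, and the best attack changes with every such choice. Our main result is that against a fully informed adversary none of these designs saves anything. Let $L_1\ge\cdots\ge L_N>0$ and $T_k=L_1+\cdots+L_k$. For a total budget $B$ and $1\le k<N$, the final number $n_\infty(A)$ of alive lines after an attack $A$ satisfies
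\begin{equation}
\max_{S_1+\cdots+S_N\le B}\ \min_{|A|=k}\ n_\infty(A)=
\begin{cases}
N-k & \text{if } B\ge B_k,\\
0 & \text{if } B<B_k,
\end{cases}
\qquad
B_k=\frac{(N-1)T_k+kL_{k+1}}{N-k}.
\label{eq:main}
\end{equation}
In engineering terms, a budget too small to make the system secure against all $N-k$ contingencies is also too small to guarantee that a single line survives (Theorem~\ref{thm:main}). It follows that equal free space, which requires no knowledge of $k$ or of the loads, tolerates at most one attacked line fewer than the best design. For i.i.d.\ load--free space pairs with finite means, we obtain the optimal critical attack size explicitly.

We then examine two weaker adversaries. The first, also from \cite{Gulcu}, must keep the total attacked load below a cap $Q\le T_k$. If $Q$ exceeds $k$ times the mean load by at least $L_1$, equal free space is optimal up to the factor $(1-\frac1{N-k})(1-\frac{L_1}{Q})$ (Theorem~\ref{thm:Q}). For smaller caps this can fail. The second adversary knows the loads and the designer's rule, but not the outcome of the designer's coin flips. For large $N$, loads within a constant factor of each other, and $k$, $N-k$, $Q$ at least a constant fraction of $N$, we find the least budget that makes collapse improbable, up to a factor $1+o(1)$ (Theorem~\ref{thm:hidden}). Here sacrifice does pay: the optimal rule gives a random set of lines no free space at all.

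The rest of the paper proceeds as follows. Section~\ref{sec:model} gives the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:problem} states the design problem and collects two observations, which we use in Section~\ref{sec:optimal} to solve it. Sections~\ref{sec:Q} and~\ref{sec:hidden} treat load constraints and concealed free spaces.

We write $[N]=\{1,\ldots,N\}$, $A^c=[N]\setminus A$ and $x^+=\max\{x,0\}$. For a set $A$ of lines, $L(A)=\sum_{i\in A}L_i$ and $S(A)=\sum_{i\in A}S_i$. The indicator of an event $E$ is $\ind{E}$.

\section{System Model}
\label{sec:model}

The system has $N\ge2$ lines with initial loads $L_1\ge\cdots\ge L_N>0$ and total load $D=L([N])$. A {\em design} is a vector $S=(S_1,\ldots,S_N)$ of non-negative free spaces, and its {\em cost} is $S([N])$. When the lines in a set $F\ne[N]$ have failed, each alive line carries the extra load
\[
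\varphi(F)=\frac{L(F)}{N-|F|},
\]
which increases with $F$. An alive line $i$ fails when its capacity is exceeded, that is, when $\varphi(F)>S_i$.

An attack is a set $A$ of lines that fail at the start. Overloaded lines are then removed repeatedly until none is left. The lines that remain are the {\em survivors}, and $n_\infty(A)$ is their number. The system {\em collapses} if $n_\infty(A)=0$. The failure of a line outside $A$ is a {\em secondary} failure.

A design {\em withstands $k$ attacks} if $n_\infty(A)>0$ whenever $|A|\le k$. We write $\kappa(S)$ for the largest such $k$. It is the worst-case counterpart of the critical attack size.

\section{Relevant Work: Design against Random and Fixed Attacks}
\label{sec:related}

Suppose that the pairs $(L_i,S_i)$ are i.i.d., that $N\to\infty$, and that a random fraction of the lines is attacked. It was shown in \cite{ZhangYagan} that the critical fraction is at most
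\begin{equation}
\frac{\bE{S}}{\bE{S}+\bE{L}},
\label{eq:random}
\end{equation}
with equality when $S$ is constant. Related optimality results for random attacks hold when part of the failed load is lost \cite{OzelPartial} and in multiplex networks \cite{Irsoy}. Allocations that depend on the network topology have recently been sought by learning methods \cite{Tangco}.

The closest result to ours is by Ozel, Sinopoli and Ya\u{g}an \cite{OzelTargeted}. Their adversary always removes the most heavily loaded lines. They prove that equal free space maximizes the final size averaged over attack sizes with non-increasing weights, when the loads are uniformly distributed and the free space is required to be stochastically increasing in the load. They leave the critical attack size for future work. Theorem~\ref{thm:main} places no restriction on the loads, the design or the choice of the $k$ lines, and it holds for each attack size and each finite $N$.

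The idea that giving up some components can protect the rest of a network appears in \cite{Motter}, and a stochastic capacity allocation is tested numerically in \cite{Moussawi}. Both papers use other cascade models.

A similar design question has been asked for threshold processes on unweighted graphs: choose thresholds with a given average so that the smallest set activating the whole graph is as large as possible \cite{KhoshkhahZaker}. A standard device in that area, due to Ackerman, Ben-Zwi and Wolfovitz \cite{Ackerman}, is to order the vertices at random and seed those not activated by their predecessors; see \cite{Zaker} for weighted graphs. Lemma~\ref{lm:rotation} below adapts this device. It averages over the rotations of one cyclic order, as in the classical cycle lemma \cite{Dvoretzky}, and weights each rotation by the load of its first line. This weighting makes the bound exact for arbitrary loads.

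\section{The optimal design problem and insights}
\label{sec:problem}

\subsection{The Main Optimization Problem: ER-$k$-Design}

In the ER-$k$ problem of \cite{Gulcu}, an adversary who knows all loads and capacities picks $k$ lines so as to minimize $n_\infty(A)$. We study the problem of the designer who moves first.

\smallskip
\noindent\textbf{INPUT:} Loads $L_1\ge\cdots\ge L_N>0$, an integer $1\le k<N$, and a budget $B\ge0$.

\smallskip
\noindent\textbf{OUTPUT:} A design of cost at most $B$ that maximizes $\min_{|A|=k}n_\infty(A)$.
\smallskip

Throughout, let $m=N-k$. The cautious solution is to prepare each line $j$ for the loss of the $k$ heaviest lines other than itself:
\begin{equation}
S_j^\star=\frac{T_{k+1}-\max\{L_j,L_{k+1}\}}{m},\qquad j=1,\ldots,N.
\label{eq:Sstar}
\end{equation}
Thus $S_j^\star=T_k/m$ for $j>k$. The first $k+1$ values add up to $kT_{k+1}/m$, so the cost of $S^\star$ is
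\begin{equation}
\frac{kT_{k+1}+(m-1)T_k}{m}=B_k.
\label{eq:Bk}
\end{equation}
If $|A|\le k$ and $j\notin A$, then $L(A)\le mS_j^\star$ and hence $\varphi(A)\le S_j^\star$. So $S^\star$ has no secondary failures. The question is whether a cheaper design can keep part of the system alive.

\subsection{Lower Bound Arguments that Fail}

\paragraph{The max-load attack} After the $k$ heaviest lines are removed, the survivors must absorb $T_k$, so the cost is at least $T_k$. This attack proves nothing more, since the designer can give those $k$ lines nothing and the others $T_k/m$ each. The bound falls short of $B_k$ by a factor of about $N/(N-k)$.

\paragraph{The max-free-space attack} The designer can draw this attack onto the $k$ lightest lines by giving them marginally more free space than the others.

\paragraph{Randomized attacks based on the loads} The design of Section~\ref{sec:hidden} can cost a constant factor less than $B_k$ and still survive each such attack with probability tending to one. To force a collapse, the adversary must use the free spaces as well as the loads.

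\subsection{Observations towards a Matching Attack}

The first observation is a finite form of the steady-state condition in \cite{ZhangYagan}.

\begin{lm}
\label{lm:survive}
{\sl (a) If the set $V$ of survivors is non-empty, then $S_i\ge L(V^c)/|V|$ for all $i\in V$. In particular, $S(V)\ge L(V^c)$.

(b) We have $n_\infty(A)>0$ if and only if there is a $z\ge0$ with
\begin{equation}
\sum_{i\notin A:\ S_i\ge z}(L_i+z)\ge D.
\label{eq:survive}
\end{equation}}
\end{lm}

\begin{pf}
Part (a) says that no survivor is overloaded. It gives (\ref{eq:survive}) with $z=L(V^c)/|V|$. Conversely, assume (\ref{eq:survive}) and let $W$ be the set of lines in the sum. Then $W\neq\emptyset$ and $\varphi(W^c)\le z$. As long as the failed set lies in $W^c$, the extra load is at most $z$. Hence no line of $W$ ever fails.
\end{pf}

The second observation is the heart of the argument. Let $H=\{1,\ldots,k+1\}$ be the set of the $k+1$ heaviest lines and let $U=T_{k+1}=L(H)$. If the designer economizes on $H$, the adversary can bring down $H$ with fewer attacks. The lemma gives the exchange rate, which is one attack for each $U/m$ of free space withheld.

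\begin{lm}
\label{lm:rotation}
{\sl For every design $S$ there is a non-empty set $A_0\subseteq H$ such that every attack on exactly $k$ lines that contains $A_0$ fails all of $H$, and
\begin{equation}
\sum_{j\in H}(S_j^\star-S_j)^+\le (k+1-|A_0|)\,\frac{U}{m}.
\label{eq:rotation}
\end{equation}}
\end{lm}

\begin{pf}
Arrange $H$ on a circle. For $s,j\in H$, let $\Lambda(s,j)$ be the total load of the lines met when going clockwise from $s$ to $j$, including $s$ and excluding $j$, with $\Lambda(s,s)=0$. Put
\[
A_s=\{j\in H:\ \Lambda(s,j)\le mS_j\},
\]
and note that $s\in A_s$.

Suppose that an attack on $k$ lines contains $A_s$ and leaves a survivor in $H$. Let $j$ be the first such survivor clockwise from $s$. The failed load is at least $\Lambda(s,j)$ and there are at most $m$ survivors, so Lemma~\ref{lm:survive}(a) gives $mS_j\ge\Lambda(s,j)$. Then $j\in A_s$, so $j$ was attacked, which is a contradiction. Every $A_s$ therefore has the first property.

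Now fix $j$. As $s\ne j$ moves counterclockwise away from $j$, the quantity $\Lambda(s,j)$ increases. So the lines $s\ne j$ with $j\in A_s$ form a possibly empty arc that ends just before $j$. If the arc starts at $s_0$, its total load is $\Lambda(s_0,j)\le mS_j$. Its load is also at most $U-L_j=mS_j^\star$. Summing over $j$,
\[
\sum_{s\in H}L_s\,(|A_s|-1)=\sum_{j\in H}\ \sum_{s\ne j:\ j\in A_s}L_s
\le m\sum_{j\in H}\min\{S_j,S_j^\star\}
=kU-m\sum_{j\in H}(S_j^\star-S_j)^+.
\]
Let $A_0$ be the smallest of the sets $A_s$. The left-hand side is at least $(|A_0|-1)U$, and (\ref{eq:rotation}) follows.
\end{pf}

\section{Optimal Design against a Fully Informed Adversary}
\label{sec:optimal}

\subsection{The Exact Solution}

We prove more than (\ref{eq:main}): free space taken away from $S^\star$ on some lines has to be more than repaid on others.

\begin{thm}
\label{thm:main}
{\sl Let $L_1\ge\cdots\ge L_N>0$ and $1\le k<N$. Every design $S$ that withstands $k$ attacks satisfies
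\begin{equation}
S([N])\ \ge\ B_k+\frac{(N-k)L_N}{2T_{k+1}}\sum_{j=1}^N(S_j^\star-S_j)^+.
\label{eq:stability}
\end{equation}
Consequently, the value of the ER-$k$-Design problem is given by (\ref{eq:main}), and $S^\star$ is the only design of cost at most $B_k$ that withstands $k$ attacks.}
\end{thm}

\begin{pf}
Let $\Delta=\sum_j(S_j^\star-S_j)^+$ and $R=H^c$, so that $|R|=m-1$. Take $A_0$ from Lemma~\ref{lm:rotation}. The adversary will spend any attacks saved on $H$ against the strongest lines of $R$.

{\em Case 1: $|A_0|=k+1$.} By (\ref{eq:rotation}), $S_j\ge S_j^\star$ for all $j\in H$. Attack the lines $1,\ldots,k$. Let $V\ne\emptyset$ be the set of survivors and $f=m-|V|$ the number of secondary failures. By Lemma~\ref{lm:survive}(a), $S(V)\ge T_k+fL_N$, and each $j\in V$ has $S_j\ge T_k/m=S_j^\star$. Therefore
\[
S([N])\ge\sum_{j\le k}S_j^\star+T_k+fL_N=B_k+fL_N
\qquad\text{and}\qquad
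\Delta\le f\,\frac{U}{m}.
\]
These two bounds imply (\ref{eq:stability}).

{\em Case 2: $|A_0|=k-t$ with $t\ge0$.} By (\ref{eq:rotation}) and $S^\star(H)=kU/m$,
\begin{equation}
\sum_{j\in H}(S_j^\star-S_j)^+\le(t+1)\frac{U}{m},
\qquad
S(H)\ge(k-t-1)\frac{U}{m}.
\label{eq:onH}
\end{equation}
If $t\ge m-1$, some attack on $k$ lines contains $A_0\cup R$, and it collapses the system. Hence $t\le m-2$, and in particular $m\ge2$.

Let $Y$ consist of $t$ lines of $R$ with the largest free spaces, and attack $A_0\cup Y$. All of $H$ fails, so the set $V\neq\emptyset$ of survivors lies in $R\setminus Y$. Let $f=|R\setminus(Y\cup V)|$ and $z=L(V^c)/|V|$. Then $L(V^c)\ge U+(t+f)L_N$ and $z\ge U/m$. Every line of $V$ has free space at least $z$. By the choice of $Y$, so does every line of $Y$. Thus
\[
S(R)\ge|V|z+tz\ge U+(t+f)L_N+t\,\frac{U}{m}.
\]
When this is added to the bound on $S(H)$ in (\ref{eq:onH}), the terms $tU/m$ cancel. By (\ref{eq:Bk}) and $m\ge2$,
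\[
S([N])\ge\frac{(k+m-1)U}{m}+(t+f)L_N
=B_k+\frac{m-1}{m}L_{k+1}+(t+f)L_N
\ge B_k+(t+f+1)\frac{L_N}{2}.
\]
The lines of $Y\cup V$ have $S_j\ge z\ge S_j^\star$, and each of the other $f$ lines of $R$ contributes at most $U/m$ to $\Delta$. With (\ref{eq:onH}) this gives $\Delta\le(t+f+1)U/m$, and (\ref{eq:stability}) follows.

Finally, $S^\star$ costs $B_k$ and has no secondary failures, so (\ref{eq:stability}) gives (\ref{eq:main}). Here we use that, by (\ref{eq:survive}), a collapsing attack can be enlarged to exactly $k$ lines. If a design of cost at most $B_k$ withstands $k$ attacks, then $\Delta=0$. Thus $S_j\ge S_j^\star$ for all $j$, and $S=S^\star$.
\end{pf}

The proof examines only one attack for each design. So when the cost is below $B_k$, it exhibits a collapsing attack that can be computed in polynomial time.

\subsection{Optimality of Equal Free Space}

The design $S^\star$ depends on $k$, which the designer may not know. Almost nothing is lost by ignoring this dependence.

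\begin{cor}
\label{cor:equal}
{\sl Let $S$ be any design of cost $B$. The design that gives $B/N$ to every line has no secondary failure under any attack on fewer than $\kappa(S)$ lines. Hence, for each budget, equal free space solves the ER-$k$-Design problem for all values of $k$ with at most one exception.}
\end{cor}

\begin{pf}
We may assume $k=\kappa(S)\ge1$. Since $(N-1)(N-k+1)-N(N-k)=k-1\ge0$, Theorem~\ref{thm:main} gives
\[
\frac{B}{N}\ge\frac{(N-1)T_k}{N(N-k)}\ge\frac{T_k}{N-k+1}\ge\varphi(A)\qquad\text{whenever }|A|\le k-1.
\]
Apply this to a design of cost $B$ with the largest value of $\kappa$. For attack sizes below that value, equal free space loses only the attacked lines. For attack sizes above it, every design can be collapsed.
\end{pf}

We next pass to the probabilistic setting of \cite{ZhangYagan,Gulcu}. Let the pairs $(L_i,S_i)$, before sorting, be i.i.d.\ copies of a pair $(L,S)$ with an arbitrary joint law. Let $\kappa_N$ be the value of $\kappa$ for the first $N$ lines. With $P_L^{-1}$ the quantile function of $L$, define
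\[
\theta(p)=\frac{1}{1-p}\int_{1-p}^1P_L^{-1}(u)\,du,\qquad 0<p<1.
\]
If $L>0$ and $\bE{L}<\infty$, then $\theta$ increases continuously and strictly from $0$ to $\infty$.

\begin{cor}
\label{cor:meanfield}
{\sl Assume that $L>0$, $S\ge0$, $\bE{L}<\infty$ and $0<\bE{S}<\infty$, and let $p^\star$ solve $\theta(p^\star)=\bE{S}$. Then $\limsup\kappa_N/N\le p^\star$ almost surely, and $\kappa_N/N\to p^\star$ almost surely if $S$ is constant. If $L\ge L_{\min}>0$ and $S$ is not almost surely constant, then $\limsup\kappa_N/N<p^\star$ almost surely.}
\end{cor}

\begin{pf}
Fix $p$ and let $k=\lfloor pN\rfloor$. Since $\bE{L}<\infty$, the empirical quantile function of the loads converges almost surely to $P_L^{-1}$ in $L^1(0,1)$. So $T_k/m$ and $T_{k+1}/m$ tend to $\theta(p)$. The numbers $T_k/m-S_j^\star$ are non-negative, and their sum is $NT_k/m-B_k\le T_k/m$. Now divide (\ref{eq:stability}) by $N$ and apply the strong law of large numbers. Outside a null event, $\kappa_N\ge k$ can hold for infinitely many $N$ only if
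\[
\bE{S}\ge\theta(p)+\frac{L_{\min}}{2\theta(p)}\,\bE{(\theta(p)-S)^+},
\]
where $L_{\min}=0$ is allowed. This fails for every $p>p^\star$. If $L_{\min}>0$ and $S$ is not constant, it fails at $p^\star$, and by continuity at some $p<p^\star$. If $S$ is constant and $p<p^\star$, then $T_k/m<S$ for all large $N$, so that $\kappa_N\ge k$.
\end{pf}

For example, take loads uniform on $[0.4,100]$ and $\bE{S}\approx75$. Then $p^\star\approx0.50$. With the same loads and budget, the reverse-ordered design in \cite[Table~I]{Gulcu} is collapsed by an attack on $491$ of $5000$ lines.

The corollary also shows what no design can achieve. For Pareto loads with exponent $b>1$ we have $\theta(p)=\bE{L}\,p^{1-1/b}/(1-p)$. As $\sigma=\bE{S}/\bE{L}$ tends to zero, $p^\star\sim\sigma^{b/(b-1)}$, whereas the value (\ref{eq:random}) for random attacks is asymptotic to $\sigma$.

\section{A modified design problem with total load constraints}
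\label{sec:Q}

We now consider the second adversary of \cite{Gulcu}. An attack $A$ is {\em admissible} if $|A|\le k$ and $L(A)\le Q$. For $Q\ge T_k$ the second constraint is void, and Theorem~\ref{thm:main} applies. In general, finding the best attack under a load constraint is NP-hard \cite{Gulcu}. The designer's problem nevertheless has a simple approximate answer over a wide range of $Q$.

\begin{thm}
\label{thm:Q}
{\sl Let $1\le k<N$ and $kD/N+L_1\le Q\le T_k$. Equal free space of total cost $NQ/(N-k)$ prevents all secondary failures under admissible attacks. Every design that no admissible attack collapses has cost at least
\[
\Big(1-\frac{1}{N-k}\Big)\Big(1-\frac{L_1}{Q}\Big)\frac{NQ}{N-k}.
\]}
\end{thm}

\begin{pf}
The first claim holds because $\varphi(A)\le Q/m$ for admissible $A$. For the second, let $S$ be such a design and let $B$ be its cost. We commit part of the attack in advance, so that the load constraint no longer restricts the remaining part.

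Maximize $\sum_iq_iS_i$ over $q\in[0,1]^N$ subject to $\sum_iq_i=k$ and $\sum_iq_iL_i\le kD/N$. The vector with all entries $k/N$ is feasible, so the maximum is at least $kB/N$. An optimal vertex has either no fractional coordinates, or two that add up to one. In the latter case, round up the one with the larger free space and round down the other. We obtain a set $K$ of $k$ lines with
\[
S(K)\ge kB/N\qquad\text{and}\qquad L(K)\le kD/N+L_1\le Q.
\]
List $K$ in decreasing order of free space and let $K_j$ consist of its first $j$ lines. Then $S(K_j)\ge jB/N$ for $0\le j\le k$.

Let $W_j$ be the largest load of a set of $k$ lines containing $K_j$. We have $W_0=T_k\ge Q$ and $W_k=L(K)\le Q$. Exchanging one line shows that $W_j\ge W_{j-1}-L_1$. Fix the least $j$ with $W_j\le Q$. Then $W_j\ge Q-L_1$, and every set of at most $k$ lines containing $K_j$ is admissible. We claim that
\begin{equation}
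S(K_j^c)\ge\frac{(N-j-1)W_j}{m}.
\label{eq:reduced}
\end{equation}
If $j=k$, this follows from Lemma~\ref{lm:survive}(a) for the attack $K$. If $j<k$, form a reduced system on the $N-j$ lines of $K_j^c$ by adding $L(K_j)$ to the load of the heaviest of them. Its total load is still $D$, and no line has a smaller load than before. By (\ref{eq:survive}), it survives an attack $A'$ whenever the original system survives $K_j\cup A'$. So it withstands $k-j$ attacks. Its $k-j$ largest loads add up to $W_j$, and Theorem~\ref{thm:main} gives (\ref{eq:reduced}).

Since $S(K_j^c)\le(N-j)B/N$ and $N-j\ge m$, we conclude that $B\ge(1-1/m)N(Q-L_1)/m$.
\end{pf}

The experiments in \cite{Gulcu} take $Q$ to be $c$ times the mean load of $k$ lines. When $L_1$ is negligible compared with $Q$, Theorems~\ref{thm:main} and~\ref{thm:Q} cover every fixed $c>1$.

For each fixed $0<c<1$ the conclusion can fail. Let half of the lines have load $1$ and half have load $1/N$, and take $k=N/2$ and $Q=ckD/N\sim cN/4$. For large $N$, some admissible attack has $k$ lines and load at least $Q-1$. Equal free space therefore needs a budget of at least $2(Q-1)$. Now give the light lines nothing and each heavy line $(Q+1/2)/(N/2-Q)$. At least $N/2-Q$ heavy lines escape any admissible attack, and they can absorb the load of all other lines. The cost of this design is only a fraction $1/(2-c)+o(1)$ of $2(Q-1)$.

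\section{Optimal Design with Concealed Free Spaces}
\label{sec:hidden}

An adversary may be able to observe the flows without knowing the ratings of the lines. We model this by a {\em concealed design}, which is a random vector $S$ with an arbitrary joint law. It has {\em budget} $B$ if $S([N])\le B$ always holds. The adversary knows the loads and the law of $S$, but not its value. The {\em risk} of the design is the maximum of $\bP{n_\infty(A)=0}$ over all admissible attacks $A$.

Fix $\gamma\in(0,1/2]$. In this section we assume, after a choice of units, that
\begin{equation}
\gamma\le L_i\le1\ \text{ for all } i,\qquad \gamma N\le k\le(1-\gamma)N,\qquad Q\ge\gamma N.
\label{eq:regular}
\end{equation}
The case without a load constraint is included by taking $Q=D$. Caps below $kD/N$ are now allowed as well.

\subsection{The Optimal Budget}

Call a triple $(x,\lambda,\nu)$ of non-negative numbers {\em feasible} if
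\begin{equation}
\sum_{i=1}^N\min\{L_i+x,\ \lambda+\nu L_i\}\ge D+\lambda k+\nu Q.
\label{eq:feasible}
\end{equation}
Its {\em cost} is
\begin{equation}
x\sum_{i=1}^Nr_i,\qquad\text{where}\quad r_i=\min\Big\{1,\ \frac{\lambda+\nu L_i}{L_i+x}\Big\}.
\label{eq:r}
\end{equation}
Let $B^\circ$ be the least cost of a feasible triple. We check below that the minimum is attained.

\begin{thm}
\label{thm:hidden}
{\sl For every $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$ there are $\delta>0$ and $N_0$ such that the following hold for all systems with $N\ge N_0$ that satisfy (\ref{eq:regular}).

(a) Take a feasible triple of cost $B^\circ$. Independently for each $i$, let $S_i=(1+\varepsilon/2)x$ with probability $r_i$ and $S_i=0$ otherwise. Replace $S$ by the zero vector if its cost exceeds $(1+\varepsilon)B^\circ$. This concealed design has risk at most $e^{-\delta N}$.

(b) Every concealed design with budget $(1-\varepsilon)B^\circ$ has risk at least $\delta$.}
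\end{thm}

\subsection{Two Values of Free Space Suffice}

Let
\[
\mathcal{P}=\Big\{q\in[0,1]^N:\ \sum_iq_i\le k,\ \sum_iq_iL_i\le Q\Big\}
\]
be the set of fractional attacks. For $x\ge0$ and $r\in[0,1]^N$, put
\[
\Phi(x,r)=\min_{q\in\mathcal{P}}\ \sum_i(1-q_i)\,r_i\,(L_i+x).
\]
The condition $\Phi(x,r)\ge D$ is the averaged form of (\ref{eq:survive}) when line $i$ receives free space $x$ with probability $r_i$.

\begin{lm}
\label{lm:dual}
{\sl A feasible triple, with $r$ as in (\ref{eq:r}), satisfies $\Phi(x,r)\ge D$. Conversely, if $x\ge0$ and $r\in[0,1]^N$ satisfy $\Phi(x,r)\ge D$, then $x\sum_ir_i\ge B^\circ$.}
\end{lm}

\begin{pf}
Linear programming duality gives
\[
\Phi(x,r)=\max_{\lambda,\nu\ge0}\Big[\sum_i\min\{r_i(L_i+x),\ \lambda+\nu L_i\}-\lambda k-\nu Q\Big],
\]
which proves the first claim. For the second, take maximizers $\lambda,\nu$ and put $M=D+\lambda k+\nu Q$. After decreasing some $r_i$, we may assume that $r_i(L_i+x)\le\lambda+\nu L_i$ for all $i$, while still $\sum_ir_i(L_i+x)\ge M$. The left-hand side of (\ref{eq:feasible}) is at least $M$ at $x$ and at most $D\le M$ at $0$. So it equals $M$ at some $x_0\in[0,x]$. Let $r^0$ be the vector (\ref{eq:r}) of the feasible triple $(x_0,\lambda,\nu)$. Then $r_i^0\ge r_i$ for all $i$, and
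\[
B^\circ\le x_0\sum_ir_i^0=M-\sum_ir_i^0L_i\le M-\sum_ir_iL_i\le x\sum_ir_i.
\]
\end{pf}

A design may use many values of free space, so that different attacks are stopped at different stages of the cascade. The next lemma merges all of these values into one. For a fixed design $S$, define
\[
h(q,z)=\sum_{i:\ S_i\ge z}(1-q_i)(L_i+z).
\]

\begin{lm}
\label{lm:merge}
{\sl Let $\mathcal{P}_0\subseteq[0,1]^N$ be non-empty, compact and convex, and let $0<D'\le D$. Suppose that for each $q\in\mathcal{P}_0$ there is a $z\ge0$ with $h(q,z)\ge D'$. Then there are $x\ge0$ and $r\in[0,1]^N$ such that
\[
\sum_i(1-q_i)\,r_i\,(L_i+x)\ge D'\ \text{ for all }q\in\mathcal{P}_0,
\qquad\text{and}\qquad
x\sum_ir_i\le S([N])+D-D'.
\]}
\end{lm}

\begin{pf}
If $h(q,z)\ge D'>0$, we can raise $z$ to the least $S_i\ge z$ without decreasing $h(q,z)$. Also $h(0,z)\ge h(q,z)$. So $z$ can always be taken from the finite set
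\[
\mathcal{Z}=\{z\in\{S_1,\ldots,S_N\}:\ h(0,z)\ge D'\}.
\]
Since $h$ is affine in $q$, the minimax theorem yields a random variable $Z$ with values in $\mathcal{Z}$ such that $\bE{h(q,Z)}\ge D'$ for all $q\in\mathcal{P}_0$. Set
\[
x=\bE{Z},\qquad \pi_i=\bP{Z\le S_i},\qquad e_i=\bE{Z\,\ind{Z\le S_i}},\qquad r_i=\frac{L_i\pi_i+e_i}{L_i+x}\in[0,1].
\]
Then $\sum_i(1-q_i)r_i(L_i+x)=\bE{h(q,Z)}$, which gives the first claim.

For the second claim we may assume $x>0$. We have
\[
x\pi_i-e_i=\bE{(x-Z)\ind{Z\le S_i}}=\bE{(Z-x)\ind{Z>S_i}}\ge0,
\]
because the first integrand is non-negative if $S_i\le x$ and the second is non-negative if $S_i\ge x$. Therefore
\begin{equation}
xr_i=e_i+\frac{L_i}{L_i+x}(x\pi_i-e_i)\le e_i+L_i\,\bE{(Z/x-1)^+\ind{Z>S_i}}.
\label{eq:xr}
\end{equation}
The inequality $h(0,Z)\ge D'$ can be written as
\[
\sum_iL_i\ind{Z>S_i}\le Z\sum_i\ind{Z\le S_i}+D-D'.
\]
Sum (\ref{eq:xr}) over $i$, insert this inequality, and use $\bE{(Z/x-1)^+}\le1$. We get
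\[
x\sum_ir_i\le\sum_i\bE{Z\max\{1,Z/x\}\,\ind{Z\le S_i}}+D-D'.
\]
If $S_i\le x$, the $i$th integrand is at most $S_i$. If $S_i>x$, it is at most $ZS_i/x$, whose mean is $S_i$. In both cases the $i$th term is at most $S_i$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:hidden}}

We use Hoeffding's inequality \cite{Hoeffding}: a sum of $n$ independent variables with values in $[0,b]$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/(nb^2)}$, and the same bound holds for the lower tail.

\smallskip
\noindent{\em Preliminary bounds.} The triple with $x=k/m$, $\lambda=x+1$ and $\nu=0$ is feasible, so $B^\circ\le N/\gamma$. By (\ref{eq:feasible}), the cost of a feasible triple is
\[
\sum_ir_i(L_i+x)-\sum_ir_iL_i\ge\lambda k+\nu Q.
\]
A feasible triple of cost at most $N/\gamma$ thus has $\lambda+\nu\le\gamma^{-2}$. If $x>\lambda+\nu$, lowering $x$ to $\lambda+\nu$ preserves (\ref{eq:feasible}) and strictly lowers the cost. Hence the minimum $B^\circ$ is attained, and every minimizer has $x\le\gamma^{-2}$.

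Let $w=\gamma^2N$. The minimum that defines $\Phi$ is always attained at a coordinatewise maximal $q\in\mathcal{P}$. Since $k<N$, such a $q$ has $\sum_iq_i=k$ or $\sum_iq_iL_i=Q$, and so $\sum_iq_iL_i\ge w$. For every maximal $q$ it follows that $x\sum_i(1-q_i)r_i\ge\Phi(x,r)-D+w$. This shows that $B^\circ\ge w$, and that
\begin{equation}
\Phi((1+t)x,r)\ge\Phi(x,r)+t\,\big(\Phi(x,r)-D+w\big),\qquad t\ge0.
\label{eq:slack}
\end{equation}

\smallskip
\noindent{\em Part (a).} Let $x'=(1+\varepsilon/2)x$. By Lemma~\ref{lm:dual} and (\ref{eq:slack}), $\Phi(x',r)\ge D+\varepsilon w/2$. Fix an admissible $A$, and consider $S$ before its possible replacement by zero. The left-hand side of (\ref{eq:survive}) at $z=x'$ has mean at least $D+\varepsilon w/2$. The cost has mean $(1+\varepsilon/2)B^\circ\le(1+\varepsilon)B^\circ-\varepsilon w/2$. Both are sums of at most $N$ independent variables with values in $[0,1+2\gamma^{-2}]$. Hoeffding's inequality and Lemma~\ref{lm:survive}(b) give the claim.

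\smallskip
\noindent{\em Part (b).} We construct one random admissible attack, independent of $S$, that collapses each fixed design $S$ of cost at most $(1-\varepsilon)B^\circ$ with probability at least $\delta$. Averaging over a concealed design then shows that some fixed admissible attack collapses it with probability at least $\delta$.

{\em Step 1: a fractional attack that depends only on load classes.} Let $\eta\in(0,\gamma)$ be small in terms of $\varepsilon$ and $\gamma$. Divide the lines into at most $d=d(\eta,\gamma)$ classes according to their loads, so that $(1-\eta)\ell_i\le L_i\le\ell_i$, where $\ell_i$ is the largest load in the class of $i$. Let $\mathcal{P}_0$ consist of the $q\in\mathcal{P}$ that are constant on each class. We claim that for each design $S$ of cost at most $(1-\varepsilon)B^\circ$ there is a $q\in\mathcal{P}_0$ with
\begin{equation}
h(q,z)<D-\eta N\qquad\text{for all }z\ge0.
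\label{eq:goodq}
\end{equation}

Suppose not. Lemma~\ref{lm:merge} with $D'=D-\eta N$ gives $x$ and $r$ with $x\sum_ir_i\le(1-\varepsilon)B^\circ+\eta N$. Let a bar denote averaging within classes. For $q\in\mathcal{P}$ we have $(1-\eta)\bar q\in\mathcal{P}_0$, because $(1-\eta)\sum_i\bar q_iL_i\le(1-\eta)\sum_iq_i\ell_i\le Q$. Hence
\begin{align*}
\sum_i(1-q_i)\bar r_i(L_i+x)
&\ge\sum_i(1-q_i)\bar r_i(\ell_i+x)-\eta N
=\sum_i(1-\bar q_i)r_i(\ell_i+x)-\eta N\\
&\ge\sum_i\big(1-(1-\eta)\bar q_i\big)r_i(L_i+x)-\eta\sum_ir_i(L_i+x)-\eta N\\
&\ge D-(4+1/\gamma)\,\eta N.
\end{align*}
For small $\eta$, (\ref{eq:slack}) now gives $\Phi((1+\varepsilon/2)x,\bar r)\ge D$. On the other hand,
\[
(1+\varepsilon/2)\,x\sum_i\bar r_i\le(1-\varepsilon/2)B^\circ+2\eta N<B^\circ
\]
for small $\eta$, since $B^\circ\ge\gamma^2N$. This contradicts Lemma~\ref{lm:dual} and proves the claim.

{\em Step 2: the random attack.} Choose $\zeta\in(0,1)$ such that $1/\zeta$ is an integer and $3\zeta(1+1/\gamma)\le\eta$. The adversary picks a vector $u$ uniformly among those that are constant on classes and have entries in $\{0,\zeta,2\zeta,\ldots,1\}$. It then puts each line $i$ in $A$ independently with probability $u_i$. It attacks $A$ if $A$ is admissible, and otherwise attacks nothing.

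Fix $S$ and a $q\in\mathcal{P}_0$ that satisfies (\ref{eq:goodq}). With probability at least $(1+1/\zeta)^{-d}$, the vector $u$ equals $(1-\zeta)q$ rounded down to multiples of $\zeta$. Condition on this event, so that $q_i-2\zeta\le u_i\le(1-\zeta)q_i$.

List the lines in decreasing order of free space, and let $I_j$ consist of the first $j$. The first few may have very large free spaces, so we treat them separately. Choose a constant $J$ with $2\sum_{j>J}e^{-2\zeta^2j}\le1/4$. With probability at least $\zeta^J$, every $i\in I_J$ with $u_i>0$ is in $A$. Condition on this event too. The inclusions remain independent, with probabilities at least $u_i$, and equal to $u_i$ outside $I_J$. Consider the inequalities
\begin{equation}
|I_j\setminus A|\le\sum_{i\in I_j}(1-u_i)+\zeta j,
\qquad
L(I_j\setminus A)\le\sum_{i\in I_j}(1-u_i)L_i+\zeta j.
\label{eq:prefix}
\end{equation}
They hold surely for $j\le J$. By Hoeffding's inequality and the choice of $J$, they hold for all $j$ with probability at least $3/4$. The means of $|A|$ and $L(A)$ are at most $(1-\zeta)k+J$ and $(1-\zeta)Q+J$. Since $k,Q\ge\gamma N$, the set $A$ is admissible with probability at least $3/4$ once $N$ is large.

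Suppose that both events occur. Given $z\ge0$, write $\{i:S_i\ge z\}=I_j$, and note that $jz\le S([N])\le N/\gamma$. By (\ref{eq:prefix}) and (\ref{eq:goodq}),
\[
\sum_{i\in I_j\setminus A}(L_i+z)\le h(u,z)+\zeta j(1+z)\le h(q,z)+3\zeta j(1+z)<D-\eta N+3\zeta(1+1/\gamma)N\le D.
\]
The system collapses by Lemma~\ref{lm:survive}(b). This proves (b) for any $\delta\le\frac12\zeta^J(1+1/\zeta)^{-d}$.
\hfill$\blacksquare$

\subsection{The Value of Concealment}

Without a load constraint, the optimal design is described by a single cutoff.

\begin{cor}
\label{cor:hidden}
{\sl Assume (\ref{eq:regular}) and $Q\ge T_k$. Then
\begin{equation}
B^\circ=\min_{y\ge0}\ x_y\Big(N-\sum_{i=1}^N\frac{(L_i-y)^+}{L_i+x_y}\Big),
\qquad\text{where}\quad
x_y=\frac{ky+\sum_i(L_i-y)^+}{N-k}.
\label{eq:cutoff}
\end{equation}}
\end{cor}

\begin{pf}
The load constraint in $\mathcal{P}$ is redundant. So we may take $\nu=0$ in the proof of Lemma~\ref{lm:dual}, and $B^\circ$ is attained with $\nu=0$. Put $y=\lambda-x$. Then (\ref{eq:feasible}) reads $x\ge x_y$, and $1-r_i=(L_i-y)^+/(L_i+x)$. For fixed $y$ the cost increases with $x$, so $x=x_y$ at the optimum. For $y\le0$ we have $\lambda=x_y+y=D/m$, and the cost $\sum_i\lambda x_y/(L_i+x_y)$ is smallest at $y=0$.
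\end{pf}

Lines with load below the cutoff $y$ always receive the common free space. A heavier line receives none with probability $(L_i-y)/(L_i+x_y)$. It may therefore fail whether or not it is attacked, which makes it a less rewarding target. The probabilities are such that $r_i(L_i+x_y)$, the expected contribution of line $i$ to (\ref{eq:survive}), is the same for all lines above the cutoff.

At $y=L_k$ we have $x_y=T_k/(N-k)$, the free space per line that the equal design needs. So (\ref{eq:cutoff}) shows that concealment saves a constant fraction of the budget whenever $T_k-kL_k$ is of order $N$. For example, let the loads be uniform on $[10,30]$ and $k=N/2$, with $N\to\infty$. The free space needed per line is $20$ against a random attack, by (\ref{eq:random}). It is about $23.3$ against an adversary who sees only the loads, by numerical evaluation of (\ref{eq:cutoff}). It is $25$ against a fully informed adversary, by Corollary~\ref{cor:meanfield}. Equal free space is thus optimal against the least informed and the best informed of these adversaries, but not against the one in between.

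\section{Conclusion}

We have solved the free-space design problem raised in \cite{Gulcu} for an adversary who sees the whole system and attacks any $k$ lines. Under equal load redistribution, keeping one line alive costs exactly as much as keeping every unattacked line alive, and equal free space is optimal to within one attacked line. Sacrificing lines can pay when the adversary is weaker, either because its load cap is small or because it cannot see the free spaces. In the latter case we found the asymptotically optimal design under the assumptions (\ref{eq:regular}).

Several questions remain. We have not determined the best visible design when $Q$ lies below the range of Theorem~\ref{thm:Q}. For concealed designs we minimized the budget that avoids collapse, and the trade-off between budget and final system size is open. It would also be interesting to know how far (\ref{eq:main}) persists when part of the failed load is redistributed locally, according to a network topology.

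\end{document}
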